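# Tiered Networks Are Optimal up to a Constant under Reputational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents learn about each other through their links, every link both creates surplus and hastens ostracism. We study network design in the model of Zhang and van der Schaar, where agents are myopic, qualities are independent and normal, and ostracism is permanent. Earlier work identified the optimal network in limiting regimes. We solve the design problem up to universal constant factors for every population of $N$ agents, with arbitrary priors, signal precisions and discount rate. A tiered network, computable in polynomial time, always attains a constant fraction of the welfare of the best fixed network. In the worst case the fully connected network loses a factor $\Theta(N^{1/3})$, the best core-periphery network loses $\Theta(\log N)$, and the best network with $k$ tiers loses $\Theta(1+(\log N)/k)$. Exact optima need not be tiered: after one hub is removed, they can have any degree sequence. Finally, the largest gain over the best fixed network from observing all reputations and rewiring continuously is a factor $\Theta(\sqrt{\log N})$.

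## I. Introduction

People and institutions are judged through their dealings. A bank with many counterparties earns more from trade than a bank with few. It is also examined more closely, and it is cut off sooner when the news is bad. Anyone who decides which links may exist, such as a regulator or a manager, must weigh these effects against each other.

Zhang and van der Schaar (2015) built a model of this trade-off and asked which initial network maximizes *ex ante* welfare. They answered the question in several limits, for instance when learning is extremely fast or slow, or when one of two groups has an extremely high reputation. Away from such limits the problem is difficult. An agent's lifetime depends on those of its neighbors, which depend on those of their neighbors, and the sign of the effect alternates along the way.

This paper treats all finite populations. The designer may choose any network, and initial reputations need only exceed the linking cost. We first show that on every network each agent's welfare is within a universal constant of a deterministic expression (Theorem 1). We then use this expression to compare architectures.

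The central architecture is the *tiered network*. It has a fully connected core, divided into ranked tiers. Each remaining agent is linked to the first few tiers and to nobody else. With one tier this is the usual core-periphery network. The table gives the factor lost by the best network in each class, in the worst case over populations of size $N$. Every entry is tight up to universal constants (Theorems 2, 3 and 4).

| Class of networks | Against the best fixed network | Against the best adaptive policy |
|---|---|---|
| Fully connected | $N^{1/3}$ | $N^{1/3}$ |
| Core-periphery | $\log N$ | $\log N$ |
| At most $k$ tiers | $1+(\log N)/k$ | $\sqrt{\log N}+(\log N)/k$ |
| All fixed networks | $1$ | $\sqrt{\log N}$ |

Thus unrestricted linking can destroy almost all of the attainable surplus. A core-periphery structure limits the loss to a logarithmic factor, and of order $\log N$ tiers are necessary and sufficient to make it constant. The tiers can be found in polynomial time. Approximation is unavoidable in such a statement, because exact optima can be far from tiered in shape (Proposition 1).

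The last column concerns an extension in which the designer watches every reputation and may rewire at every instant, but cannot reverse ostracism. Most of the gain from design, on the scale of the table, is already available to a designer who acts once.

Our constants are large and have not been optimized. The results determine orders of magnitude, uniformly in all parameters.

## II. Literature Review

### A. Relation to Theoretical Networks Literature

The closest work is Zhang and van der Schaar (2015), from which we take the model, the hitting time representation and the exact welfare formula (5). They find that the fully connected network is optimal at extreme discount or learning rates (their Proposition 5), and for identical agents of very high reputation (Proposition 6). They find a core-periphery optimum for two types when the higher reputation is large enough relative to all other parameters (Theorem 4). They also compare networks within the classes of stars and rings. They give no guarantee for a general population.

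Tiered networks are the connected threshold graphs, also called nested split graphs (Mahadev and Peled 1995). These emerge in the formation process of König, Tessone and Zenou (2014). They are efficient in the complementarity games of Belhaj, Bervoets and Deroïan (2016), and in the sequential design problem of Sun, Zhao and Zhou (2024). The last two papers show that shifting neighbors from one agent to another raises welfare until the network is nested. Proposition 1 rules out that argument here.

### B. Relation to Financial Networks Literature

Craig and von Peter (2014) document a core-periphery structure in interbank lending. Zhang and van der Schaar (2018) apply reputational learning to financial crises. Our results give a reputational case for hierarchy that does not require the core to be overwhelmingly better than the periphery.

### C. Relation to Stochastic Optimization Literature

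The ratio between the best adaptive and the best fixed plan is the adaptivity gap of Dean, Goemans and Vondrák (2008). Xu and Zhou (2026) study adaptive network formation as a bandit problem, with regret as the criterion.

We borrow several standard devices. Freezing a growing set of vertices is familiar from the cavity method and from Weitz (2006). The logarithmic metric is that of Thompson (1963). We also use the random cut argument for directed graphs, the greedy analysis for multiple knapsacks (Chekuri and Khanna 2005), and pathwise domination by martingales, as in robust hedging (Hobson 1998).

## III. Model

### A. Overview

The agents are $V=\{1,\dots,N\}$, with $N\ge2$. Their unknown qualities $q_i$ are independent and normal, with means $\mu_i$ and variances $\sigma_i^2\ge0$. A link costs each endpoint $c$ per unit time. Along each of its links, agent $i$ delivers benefits $q_i\,dt+\tau_i^{-1/2}dZ_{ij}$, where the $Z_{ij}$ are independent Brownian motions. The *reputation* $\mu_i^t$ is the posterior mean of $q_i$ given the benefits delivered so far. Put
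$$a_i=\mu_i-c>0,\qquad X_i(t)=\mu_i^t-c .$$
Agents are myopic, so $i$ loses all its links forever when $X_i$ reaches zero. Until then $i$ is *active*.

A *policy* chooses the network at each time, predictably from the observed benefits and independent randomization, and links only active agents. A *fixed network* $G$ is the policy that keeps each link of $G$ while both endpoints are active. Let $d_i(t)$ be the number of links of $i$ at time $t$. We choose the unit of time so that the discount rate is one. Welfare is then
$$W=\mathbb E\int_0^\infty e^{-t}\sum_j d_j(t)X_j(t)\,dt .$$
Let $W^*$ be its maximum over fixed networks and $W^{\rm ad}$ its supremum over policies.

We write $a(I)=\sum_{j\in I}a_j$, and similarly for other vectors. Put $A=a(V)$ and $K=\lceil\log_2N\rceil$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### B. Reputation and Learning Speed

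The *exposure* of $i$ is $S_i(t)=\int_0^td_i(u)\,du$. By Gaussian filtering, under any policy the $X_i$ are nonnegative, continuous, mutually orthogonal martingales, with
$$\langle X_i\rangle_t=v_i(S_i(t)),\qquad v_i(s)=\frac{\sigma_i^4\tau_is}{1+\sigma_i^2\tau_is}\le\sigma_i^2. \tag{1}$$
In particular they have moments of all orders.

Knight's theorem states that orthogonal continuous martingales can be represented, on an enlarged space, as independent Brownian motions evaluated at their quadratic variations (Revuz and Yor 1999, Section V.1). So $X_i(t)=Y_i(v_i(S_i(t)))$, with independent Brownian motions $Y_i$ started at $a_i$. Define
$$T_i=\inf\{s:Y_i(v_i(s))=0\}\in(0,\infty].$$
The $T_i$ are independent, and $i$ is active exactly while $S_i(t)<T_i$.

Let $F_i(s)=\mathbb P(T_i>s)$ and $b_i=a_i^2/(\sigma_i^4\tau_i)$. If $\sigma_i=0$, then $F_i\equiv1$ and $b_i=\infty$.

**Lemma 1.** *For all $s,s'>0$,*
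$$F_i(s')\le F_i(s)\max\{1,\sqrt{s/s'}\}. \tag{2}$$
*Moreover, with $u=a_i/\sqrt{v_i(s)}=(a_i^2/\sigma_i^2+b_i/s)^{1/2}$,*
$$\tfrac12\min\{1,u\}\le F_i(s)\le\min\{1,u\}. \tag{3}$$

*Proof.* The reflection principle gives $F_i(s)=\operatorname{erf}(u/\sqrt2)$, which implies (3). Both $\operatorname{erf}$ and $v_i$ are nondecreasing and concave on $[0,\infty)$ and vanish at zero. Hence $F_i(s)/\sqrt\lambda\le F_i(\lambda s)\le F_i(s)$ for $\lambda\ge1$, which is (2). ∎

Inequality (2) says that quadrupling an agent's exposure at most halves its chance of survival. It keeps errors from growing as they pass through the network.

Our examples use two kinds of agents. A *known* agent has $\sigma_i=0$. A *fragile agent of index $b\ge1$* has $a_i=N^{-2}$, any $\sigma_i\ge1$, and $\tau_i$ chosen so that $b_i=b$. By (3), a fragile agent has $F_i(s)\asymp\min\{1,\sqrt{b/s}\}$ on $[1,N]$.

## IV. Welfare Computation

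### A. Protected agents

Fix a network $G$, and let $\mathcal N_i$ be the set of neighbors of $i$. The evolution of the network is a deterministic function of $(T_i)$. A superscript $I\subseteq V$ refers to the evolution in which $T_j$ is replaced by $\infty$ for all $j\in I$.

For $i\notin I$, the evolutions $I$ and $I\cup\{i\}$ agree until $i$ is ostracized in the former. Therefore
$$i\text{ is active at time }t\text{ in evolution }I\iff T_i>S_i^{I\cup\{i\}}(t). \tag{4}$$
The exposure on the right is independent of $Y_i$.

The flow that $i$ receives from a neighbor $j$ is thus $Y_j(v_j(S_j^{\{j\}}(t)\wedge T_j))$ times the indicator that $i$ is active in evolution $\{j\}$. Averaging over $Y_j$ by optional stopping gives the welfare of $i$:
$$W_i(G)=\sum_{j\in\mathcal N_i}a_j\int_0^\infty e^{-t}\,\mathbb P^{\{j\}}(i\text{ is active at }t)\,dt. \tag{5}$$

### B. A deterministic formula

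Consider the equations
$$z_i=1+\sum_{j\in\mathcal N_i}F_j(z_j),\qquad i\in V. \tag{6}$$
The right side defines a map $\Psi$ from $[1,N]^V$ to itself. By (2), $\Psi$ contracts the distance $\operatorname{dist}(z,z')=\max_i|\log(z_i/z_i')|$ by a factor $1/2$. So (6) has a unique solution. Define
$$\Phi(G)=\sum_iF_i(z_i)\,a(\mathcal N_i)=\sum_ja_j(z_j-1),\qquad \Phi^*=\max_G\Phi(G).$$

**Theorem 1.** *For every population, every fixed network $G$ and every agent $i$,*
$$\tfrac1{23}F_i(z_i)\,a(\mathcal N_i)\le W_i(G)\le200\,F_i(z_i)\,a(\mathcal N_i).$$
*In particular, $W(G)\asymp\Phi(G)$.*

*Proof.* See appendix. ∎

Equation (6) ignores both the timing of departures and the dependence among them. The theorem shows that this costs only a constant, even with small degrees, short cycles and very unequal agents.

## V. Optimal Networks

### A. Exactly optimal networks

We first explain why we look for approximate optima.

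**Proposition 1.** *Let $G_0$ be any graph on $\{1,\dots,N-1\}$. There is a population for which every optimal fixed network links agent $N$ to everyone, and gives each $i<N$ exactly as many other links as it has in $G_0$.*

*Proof.* See appendix. ∎

For example, let $G_0$ be a perfect matching with at least two edges. Every optimum is then a set of triangles sharing one vertex. It cannot be split into a fully connected core and a periphery with no internal links.

### B. Fully connected networks

Let $g_{ij}(t)$ indicate that $i$ and $j$ are linked at time $t$.

**Lemma 2.** *Under any policy, for any measurable $\phi:[0,\infty)\to[0,1]$ with $\int\phi\le1$,*
$$\mathbb E\int_0^\infty\phi(t)g_{ij}(t)X_j(t)\,dt\le2a_jF_i(1).$$

*Proof.* See appendix. ∎

Put $\overline W=\sum_{i\ne j}a_jF_i(1)$. Then $W^{\rm ad}\le2\overline W$ and $\Phi^*\le\overline W\le NA$. Let $W^{\rm full}$ and $\Phi^{\rm full}$ refer to the fully connected network.

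**Theorem 2.** *Every population satisfies $W^{\rm ad}\lesssim N^{1/3}W^{\rm full}$. For every $N$, some population satisfies $W^*\gtrsim N^{1/3}W^{\rm full}$.*

*Proof.* In the fully connected network put $\bar z=1+\sum_jF_j(z_j)$, so that $\bar z-1\le z_i\le\bar z$. The two expressions for $\Phi$ give $\Phi^{\rm full}\ge\overline W/\sqrt{\bar z}$ and $\Phi^{\rm full}\ge A(\bar z-2)$. Hence
$$\overline W\le\Phi^{\rm full}\sqrt{2+\Phi^{\rm full}/A}. \tag{7}$$
The ratio $\varrho=\overline W/\Phi^{\rm full}$ therefore satisfies $\varrho^2\le2+N/\varrho$, so $\varrho\lesssim N^{1/3}$. Theorem 1 gives the first claim.

For the second, take one known agent with $a_i=1$ and $N-1$ fragile agents of index 1. The star centered on the known agent has $\Phi\gtrsim N$. In the fully connected network $z_i\ge\bar z/2$, so $\bar z\lesssim1+N/\sqrt{\bar z}$. Thus $\Phi^{\rm full}\le A\bar z\lesssim N^{2/3}$. ∎

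### C. Core-periphery and tiered networks

A *$k$-tier network* has a fully connected core, partitioned into at most $k$ nonempty tiers $C_1,C_2,\dots$. The neighbor set of each agent outside the core is $C_1\cup\dots\cup C_h$, for some $h\ge1$ that depends on the agent. The 1-tier networks are the core-periphery networks, including the fully connected one. Let $W^{(k)}$ be the highest welfare of a $k$-tier network.

**Theorem 3.**

1. *For every population and every $k\ge1$, $\;W^*\lesssim(1+(\log N)/k)\,W^{(k)}$.*
2. *For every $N$, some population satisfies $W^*\gtrsim(1+(\log N)/k)\,W^{(k)}$ for all $k\ge1$.*
3. *A $(K+1)$-tier network $H$ with $W(H)\gtrsim W^*$ can be found using a number of arithmetic operations, comparisons and evaluations of the $F_i$ that is polynomial in $N$.*

The idea is as follows. An agent wants partners who give a large benefit relative to the scrutiny they impose. That ratio is the same for everyone, so the desired neighbor sets are nested. However, the ratio improves with the partner's own exposure, because a closely examined partner who turns out badly leaves early. Rewiring changes these exposures. The next lemma controls this feedback.

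A *plan* consists of disjoint sets of agents $J_0,\dots,J_K$, called *bands*, and a number $s_j\ge0$ for each of their members. With $P_l=J_0\cup\dots\cup J_l$, we require
$$\sum_{j\in P_l}F_j(1+s_j)\le10\cdot2^l\qquad(0\le l\le K).$$
The *value* and the *cost* of the plan are
$$U=\sum_{i\in V}\max_lF_i(2^l)\,a(P_l\setminus\{i\}),\qquad B=\sum_{j\in P_K}a_js_j .$$

**Lemma 3.** *Given a plan with at most $k$ nonempty bands and $\delta\in(0,1]$, one can construct in polynomial time a $k$-tier network $H$ with*
$$\Phi(H)\ge\tfrac15\delta^{1/3}\,(U/4-\delta B).$$

*Proof.* Assume $U/4>\delta B$. Let $l_i$ attain the maximum for $i$, and put $y_i=2^{l_i}$. For $R\subseteq V$ and $j\in P_K\setminus R$, put
$$s_j'=\sum_{i\in R:\ j\in P_{l_i}}F_i(y_i).$$
If $R$ is a uniformly random subset, then $\sum_{j\in P_K\setminus R}a_js_j'$ has mean $U/4$. By the method of conditional expectations, choose $R$ so that the sum is at least $U/4$. Let $C=\{j\in P_K\setminus R:s_j'\ge\delta s_j\}$. Then
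$$\sum_{j\in C}a_js_j'\ge U/4-\delta B>0 .$$
Remove from $R$ every $i$ with $C\cap P_{l_i}=\emptyset$. This changes no $s'_j$ with $j\in C$.

Let $H$ have core $C$, whose tiers are the nonempty sets $C\cap J_l$. Link each $i\in R$ to $C\cap P_{l_i}$, and link every other agent outside $C$ to all of $C$. Let $z$ solve (6) for $H$, and put
$$\xi=\max\Big\{1,\max_{i\in R}\frac{z_i}{y_i}\Big\},\qquad\eta=\max\Big\{1,\max_{j\in C}\frac{1+s_j}{z_j}\Big\}.$$
By (2) and (6), for $i\in R$ and $j\in C$,
$$z_i\le1+10\sqrt\eta\,y_i,\qquad z_j\ge1+s_j'/\sqrt\xi\ge\delta(1+s_j)/\sqrt\xi .$$
So $\xi\le11\sqrt\eta$ and $\eta\le\sqrt\xi/\delta$. These give $\sqrt\xi\le11^{2/3}\delta^{-1/3}\le5\delta^{-1/3}$. Finally,
$$\Phi(H)\ge\sum_{j\in C}a_j(z_j-1)\ge\xi^{-1/2}\sum_{j\in C}a_js_j'. \qquad∎$$

Any vector $s\in[0,\infty)^V$ defines a *ranked plan*. Put $x_j=F_j(1+s_j)$ and $r_j=a_j/x_j$, and number the agents so that $r_j$ is nonincreasing. Let
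$$P_l=\{j:x_1+\dots+x_j\le2^{l+1}\},$$
with bands $J_0=P_0$ and $J_l=P_l\setminus P_{l-1}$. Then $P_K=V$.

**Lemma 4.** *In a ranked plan:*

1. *if $x(I)\le2^l$, then $a(I)\le a(P_l)$;*
2. *if $l\ge1$ and $j\in J_l$, then $r_j\le4\cdot2^{-l}a(J_{l-1})$. Consequently $a(J_l)\le8a(J_{l-1})$.*

*Proof.* Since $x_j\le1$, either $P_l=V$ or $x(P_l)>2^{l+1}-1\ge2^l$. The set $P_l$ contains the largest ratios $a_j/x_j$, which gives part 1.

If $J_l\neq\emptyset$, then $x(P_{l-1})>2^l-1$. Also $x(P_{l-2})\le 2^{l-1}$ when $l\ge2$. So $x(J_{l-1})\ge2^{l-2}$ for all $l\geq 1$. Each ratio in $J_l$ is at most $a(J_{l-1})/x(J_{l-1})$, and $x(J_l)\le2^{l+1}$. This gives part 2. ∎

*Proof of Theorem 3.* Let $G$ maximize $\Phi$, and take the ranked plan of $s_j=z_j-1$. Its cost is $\Phi^*$, and $x_j=F_j(z_j)$.

Put $l_i=\lceil\log_2z_i\rceil$. By (6), $x(\mathcal N_i\cup\{i\})\le z_i\le2^{l_i}$. Lemma 4 then gives $a(\mathcal N_i)\le a(P_{l_i}\setminus\{i\})$. By (2),
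$$\sum_iF_i(2^{l_i})\,a(P_{l_i}\setminus\{i\})\ge\Phi^*/\sqrt2. \tag{8}$$

We may assume $k\le K+1$. Keep $k$ of the $K+1$ bands, chosen uniformly at random, and empty the others. With $\epsilon=k/(K+1)$, the new plan has $\mathbb EU\ge\epsilon\Phi^*/\sqrt2$ and $\mathbb EB=\epsilon\Phi^*$. For some choice of bands, Lemma 3 with $\delta=1/27$ gives a $k$-tier network with $\Phi(H)\ge\epsilon\Phi^*/110$. Theorem 1 now proves part 1. For parts 2 and 3, see appendix. ∎

The tiers are ordered by benefit per unit of scrutiny, which need not agree with the order of initial reputations.

## VI. Extension: Adaptive Design

Zhang and van der Schaar (2015) show that welfare can be raised by delaying an agent's entry, or by letting agents with high reputations form new links. Both are policies in our sense. The next theorem bounds the gain from all policies at once. It does not cover subsidies or re-entry, which change the ostracism rule.

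**Theorem 4.**

1. *For every population and every $k\ge1$,*
$$W^{\rm ad}\lesssim\Big(\sqrt{\log N}+\frac{\log N}k\Big)W^{(k)}.$$
*In particular, $W^{\rm ad}\lesssim\sqrt{\log N}\;W^*$.*
2. *For every $N$, some population satisfies $W^{\rm ad}\gtrsim\sqrt{\log N}\;W^*$.*

*Proof.* See appendix. ∎

The policy in part 2 is a promotion rule: whenever an agent's reputation margin $X_i$ doubles, its number of links is quadrupled. Part 1 shows that no more elaborate form of supervision has a larger worst-case order of gain. Together with Theorems 2 and 3, this establishes the whole table in the introduction.

## VII. Conclusion

We have determined, up to universal constants, the worst-case performance of fully connected, core-periphery and tiered networks under reputational learning, against both fixed and adaptive designs. Exact optima can have essentially arbitrary degrees, but a hierarchy with $O(\log N)$ tiers is always within a constant of the best fixed network.

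We do not know the best constant in Theorem 3, or whether $W^*$ can be approximated arbitrarily well in polynomial time. It would also be interesting to treat forward-looking agents, whose ostracism thresholds would depend on the network.

## Appendix

### Proof of Theorem 1

For $i\in I$ put $R_i^I=z_i/\max\{1,d_i^I(1)\}$. With maxima taken over all $i\in I\subseteq V$ such that $|I|\le m$, define
$$\alpha_m=\max\Big\{1,\ \max_{i,I}\frac{\mathbb ES_i^I(1)}{z_i}\Big\},\qquad\beta_m=\max_{i,I}\ \mathbb E\max\Big\{1,\sqrt{R_i^I}\Big\}.$$
Clearly $\alpha_m\le N$. We bound each sequence by the other.

*Step 1: exposures are not too large.* Let $|I|\le m$, let $j\notin I$ have a neighbor in $I$, and put $I'=I\cup\{j\}$. Degrees only decrease, and $d_j^{I'}(1)\ge1$. So $S_j^{I'}(t)\ge t\,z_j/R_j^{I'}$ for $0<t\le1$. By (4) and (2),
$$\mathbb P^I(j\text{ is active at }t)=\mathbb EF_j(S_j^{I'}(t))\le t^{-1/2}\beta_{m+1}F_j(z_j). \tag{9}$$
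Integrate over $t\le1$ and sum over the neighbors of an agent $i\in I$. Neighbors in $I$ contribute at most $m$ in total. We get $\mathbb ES_i^I(1)\le m+2\beta_{m+1}(z_i-1)$, and hence
$$\alpha_m\le\max\{m,2\beta_{m+1}\}. \tag{10}$$

*Step 2: degrees are not too small.* Fix $i\in I$ with $|I|\le m$, and write $\alpha=\alpha_{m+1}$. For $u>0$ put $\pi=\alpha^{1/3}u^{-2/3}$. We claim that
$$\mathbb P(R_i^I>u)\le12\pi. \tag{11}$$
We may assume $\pi<1/12$ and $z_i>u$. Then $z_i>u>2$. Let $\lambda=(\alpha u)^{2/3}\ge1$, so that $\sqrt\lambda=\pi u$ and $\alpha/\lambda=\pi$.

Call $j\in\mathcal N_i$ *resilient* if $j\in I$ or $T_j>\lambda z_j$. These events are independent. By (2) and (6), the expected number $\nu$ of resilient neighbors satisfies
$$\nu\ge\frac{z_i-1}{\sqrt\lambda}\ge\frac{z_i}{2\pi u}\ge\frac1{2\pi}.$$
By Chebyshev's inequality, there are fewer than $\nu/2$ of them with probability at most $4/\nu\le8\pi$.

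If a resilient $j$ is inactive at time 1, then $j\notin I$, and $S_j^{I\cup\{j\}}(1)>\lambda z_j$ by (4). The latter event is independent of $T_j$ and has probability at most $\alpha/\lambda=\pi$. So the expected number of inactive resilient neighbors is at most $\pi\nu$. Their number exceeds $\nu/4$ with probability at most $4\pi$.

Outside these two events, $d_i^I(1)\ge\nu/4$, and so $R_i^I\le8\pi u<u$. This proves (11).

Put $w_0=12^{3/4}\alpha^{1/4}$. Then (11) reads $\mathbb P(\sqrt{R_i^I}>w)\le(w_0/w)^{4/3}$. Integrating,
$$\beta_m\le4w_0\le26\,\alpha_{m+1}^{1/4}. \tag{12}$$

*Step 3: conclusion.* By (10) and (12), $\alpha_m\le\max\{m,52\,\alpha_{m+2}^{1/4}\}$. The bound $\alpha_m\le\max\{m,200\}$ is trivial for $m\ge N$. It follows for all $m$ by downward induction, because $52(n+2)^{1/4}\le n$ for $n\ge200$. Thus $\alpha_2\le200$ and $\beta_2\le100$.

Let $j\in\mathcal N_i$. By (9) and monotonicity in $t$, the integral in (5) is at most
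$$100\,F_i(z_i)\int_0^\infty e^{-t}\max\{1,t^{-1/2}\}\,dt\le200\,F_i(z_i).$$
In the other direction, (4), (2) and Jensen's inequality give
$$\mathbb P^{\{j\}}(i\text{ is active at }1)\ge F_i(z_i)\,\mathbb E\big(1+S_i^{\{i,j\}}(1)/z_i\big)^{-1/2}\ge F_i(z_i)/\sqrt{201}.$$
So the integral is at least $(1-e^{-1})F_i(z_i)/\sqrt{201}\ge F_i(z_i)/23$. ∎

### Proof of Proposition 1

Let $e_i$ be the degree of $i$ in $G_0$. Agent $N$ is known. Each $i<N$ has $a_i=\sigma_i=1$ and $\tau_i=1/(\lambda(e_i+1))$.

Let $T$ have the law of $T_i$ for the parameters $a_i=\sigma_i=\tau_i=1$. Put $p=\mathbb P(T=\infty)>0$ and $\ell(\lambda)=\mathbb Ee^{-\lambda T}$. In our population, $T_i$ has the law of $\lambda(e_i+1)T$.

Since $\mathbb P(T\le s)\le2e^{-1/(2s)}$, the positive function $\ell$ decays faster than every power. With $\lambda'=(1-1/N)\lambda$, it follows that $\ell(\lambda)/\ell(\lambda')\to0$ along some sequence $\lambda\to\infty$. Otherwise iteration would bound $\ell$ below by a power. Along this sequence set $a_N=(\ell(\lambda)\ell(\lambda'))^{-1/2}$. Then
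$$a_N\to\infty,\qquad a_N\ell(\lambda)\to0,\qquad a_N\ell(\lambda')\to\infty .$$

An agent $i<N$ of initial degree $d$ leaves no earlier than $T_i/d$. It leaves exactly then if all its neighbors have $T_j=\infty$. So each of its integrals in (5) lies between $1-\ell(\lambda(e_i+1)/d)$ and $1-p^N\ell(\lambda(e_i+1)/d)$.

Hence $G_0$ together with all links to agent $N$ has welfare $W_0-o(1)$, where
$$W_0=(N-1)(a_N+1)+\sum_{i<N}e_i .$$
A network that violates the conclusion falls into one of three cases.

- A link to agent $N$ is missing. Welfare is at most $(N-2)a_N+N^2$.
- All those links are present, and some $i<N$ has degree $d\ge e_i+2$. Then $(e_i+1)/d\le1-1/N$, so welfare is at most $(N-1)a_N+N^2-p^Na_N\ell(\lambda')$.
- All those links are present, every $i<N$ has degree at most $e_i+1$, and one inequality is strict. Welfare is at most $W_0-1$.

Far enough along the sequence, each of these networks is suboptimal. ∎

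### Proof of Lemma 2

Fix $t<\infty$, and let $\mathbb Q$ have density $X_j(t)/a_j$. Since $X_j$ is a martingale,
$$\mathbb E\int_0^t\phi g_{ij}X_j\,du=a_j\,\mathbb E^{\mathbb Q}\int_0^t\phi g_{ij}\,du\le a_j\,\mathbb E^{\mathbb Q}\min\{1,S_i(t)\}.$$
The product $X_iX_j$ is a martingale. So under $\mathbb Q$, $X_i$ is a continuous martingale on $[0,t]$ that still satisfies (1). It is therefore a time-changed Brownian motion. The event $S_i(t)>s$ requires this Brownian motion to avoid zero up to time $v_i(s)$, so $\mathbb Q(S_i(t)>s)\le F_i(s)$.

By (2), $\int_0^1F_i(s)\,ds\le2F_i(1)$. Let $t\to\infty$. ∎

### Proof of Theorem 3, parts 2 and 3

*Part 2.* Since $W^*\ge W^{(k)}$, we may assume $N$ is large. Take $M=\lfloor\sqrt N\rfloor$ known agents with $a_j=j^{-3/4}$, $1\le j\le M$. For each $b\in\{16,16^2,\dots\}$ with $b\le M$, take $\lfloor N/(4b^{1/4})\rfloor$ fragile agents of index $b$. The remaining agents are fragile of index 1. Each index $b$ is then held by $\asymp Nb^{-1/4}$ agents.

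Link each fragile agent of index $b$ to the best $b$ known agents. It has $z_i=1+b$, and its term $F_i(z_i)a(\mathcal N_i)$ is $\asymp b^{1/4}$. So $\Phi^*\gtrsim N\log N$.

Now consider any $k$-tier network. The benefits provided by fragile agents contribute at most 1 to $\Phi$. Benefits between known agents contribute $O(M^{5/4})=O(N)$.

A fragile agent of index $b$ with $m\ge1$ known neighbors has $z_i\ge m$. It therefore receives $\lesssim m^{1/4}\min\{1,\sqrt{b/m}\}$ from them. All fragile agents with this value of $m$ together receive
$$\lesssim N\sum_b\min\{(m/b)^{1/4},(b/m)^{1/4}\}\lesssim N .$$
The number $m$ takes at most $2k$ values, one for each tier and one for each peripheral neighbor set. So $\Phi\lesssim kN$, and Theorem 1 gives the claim.

*Part 3.* Enumerate the nonincreasing sequences $D_0,\dots,D_K$ with entries in $\{0,1,2,4,\dots,2^K\}$. There are $\binom{2K+2}{K+1}\le16N^2$ of them.

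For each sequence, fill the bands in the order $l=0,\dots,K$. Add unassigned agents to $J_l$ in decreasing order of $a_j/F_j(1+D_l)$. Stop when $\sum_{j\in J_l}F_j(1+D_l)\ge4\cdot2^l$ or no agents remain. Set $s_j=D_l$ on $J_l$. The sum is at most $5\cdot2^l$, so this is a plan.

Let $\Sigma$ be the largest value of $U/4-B/8$ among these plans. If $\Sigma\ge A$, apply Lemma 3 with $\delta=1/8$ to the best plan and output the result. Otherwise output the fully connected network.

We claim that $\Sigma\ge\Phi^*/160-A$. Let $J_l^*$, $s_j^*$ and $l_i$ be the bands, exposures and levels used in (8). Put
$$\tilde D_l=\sum_{i:\ l_i\ge l}F_i(2^{l_i}),\qquad O_l=\{j\in J_l^*:\tilde D_l\ge s_j^*/2\}.$$
By (8), $\sum_la(J_l^*)\tilde D_l\ge\Phi^*/\sqrt2$. Since $\sum_ja_js_j^*=\Phi^*$, we get $\sum_la(O_l)\tilde D_l\ge\Phi^*/5$.

Round each $\tilde D_l$ down to an allowed value $D_l$, so that $D_l\ge(\tilde D_l-1)/2$. For $j\in O_l$ we have $1+D_l\ge(1+s_j^*)/4$. Using (2),
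$$\sum_{j\in O_l}F_j(1+D_l)\le4\cdot2^l,\qquad\sum_la(O_l)D_l\ge\Phi^*/10-A/2 .$$

Consider the greedy plan for this sequence. The greedy rule gives $a(O_l\setminus P_{l-1})\le a(J_l)$, where $P_{-1}=\emptyset$. Each $j\in O_l\cap P_{l-1}$ has $s_j\ge D_l$. Since the $O_l$ are disjoint, $\sum_la(O_l)D_l\le2B$. Using the levels $l_i$ in the definition of $U$,
$$U\ge\sum_la(J_l)\tilde D_l-A\ge B-A .$$
Thus $U/4-B/8\ge B/8-A/4\ge\Phi^*/160-A$, as claimed.

If $\Sigma\ge A$, then $\Phi^*\le320\Sigma$, and the output has $\Phi\ge\Sigma/10$. Otherwise $\Phi^*\le320A$, and (7) gives $\Phi^*\le\sqrt{322}\,\Phi^{\rm full}$. Theorem 1 completes the proof. ∎

### Proof of Theorem 4

*Part 1.* It suffices to treat $k\le\sqrt{K+1}$. Put $\epsilon=k/(K+1)$. Fix a policy, and let
$$\Pi=\mathbb E\int_0^1\sum_jd_jX_j\,dt .$$
Steps 1–5 find a $k$-tier network with $\Phi\gtrsim\epsilon\Pi$. Step 6 restores discounting.

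Put $s_j=\mathbb E[X_j(1)S_j(1)]/a_j$, and take the ranked plan of $s$. Its cost is $\Pi$. Write
$$w_l=a(J_l),\qquad f_{il}=F_i(2^l)w_l,\qquad u_i=\max_lF_i(2^l)a(P_l).$$
Let $|f_i|$ be the Euclidean norm of $(f_{il})_l$. The indices $l,n$ range over $0,\dots,K$.

*Step 1: the supply of high reputations.* By (3), $r_j\ge\max\{a_j,\sqrt{v_j(s_j)}\}$. Itô's formula, and Jensen's inequality under the density $X_j(1)/a_j$, give
$$\mathbb EX_j(1)^3=a_j^3+3\,\mathbb E[X_j(1)v_j(S_j(1))]\le a_j^3+3a_jv_j(s_j)\le4a_jr_j^2 .$$
By Cauchy–Schwarz, $\mathbb EX_j(1)^2\le2a_jr_j$. For $l\ge1$, orthogonality, Doob's inequalities and Lemma 4 now give
$$\Big\|\sup_{t\le1}\sum_{j\in J_l}X_j(t)\Big\|_2\lesssim w_{l-1},\qquad\mathbb E\sum_{j\in J_l}\sup_{t\le1}X_j(t)^3\lesssim4^{-l}w_{l-1}^3 .$$

Let $Q_n$ be the largest total of the $X_j(t)$ over at most $2^n$ agents outside $J_0$, maximized over $t\le1$. Then $Q_n\le Q_{n+1}\le2Q_n$. By Hölder's inequality, at most $2^n$ members of $J_l$ contribute at most $2^{2n/3}(\sum_{j\in J_l}X_j(t)^3)^{1/3}$. Using the better bound in each band,
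$$\bar Q_n:=\|Q_n\|_2\lesssim\sum_lw_l\min\{1,2^{2(n-l)/3}\}. \tag{13}$$

For a nonnegative nondecreasing vector $\omega=(\omega_n)$, define
$$\Gamma_i(\omega)=\int_0^1\omega_{\lceil\log_2d_i(t)\rceil}\,dt,$$
where the integrand is zero when $d_i(t)=0$. Lemma 2 bounds the benefits that $i$ receives from $J_0$ by $2F_i(1)w_0\le2u_i$. Therefore
$$\Pi\le2\sum_iu_i+\mathbb E\sum_i\Gamma_i(Q). \tag{14}$$

*Step 2: one agent facing a deterministic supply.* With empty maxima equal to zero, define
$$\gamma_i(\omega)=\max_{2^n\le b_i}\omega_n+F_i(2^K)\omega_K+\Big(\sum_{2^n>b_i}b_i2^{-n}\omega_n^2\Big)^{1/2}.$$
For deterministic $\omega$, we construct a nonnegative martingale $M_i$, equal to a constant plus a stochastic integral against $X_i$, such that
$$M_i(1)\ge\Gamma_i(\omega),\qquad M_i(0)\le17\gamma_i(\omega). \tag{15}$$

Drop the index $i$. If $a\ge\sigma$, then $F\ge1/2$ by (3), and the constant $\omega_K$ works. Suppose $a<\sigma$. For $h\ge0$, the Itô–Tanaka formula shows that
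$$L^h(t)=h^2-(h-X(t))_+^2+\int_0^t\mathbf 1\{X<h\}\,d\langle X\rangle$$
equals $L^h(0)+2\int_0^t(h-X)_+\,dX$. This martingale is nonnegative, and $L^h(0)\le2ah$.

Let $\mathcal E$ be the event $\langle X\rangle_1>\sigma^2/2$. Stop $L^\sigma$ when $X$ first reaches $\sigma$. On $\mathcal E$, the stopped process is at least $\sigma^2/2$ at time 1. Multiplied by $2\omega_K/\sigma^2$, it dominates $\Gamma$ on $\mathcal E$. By (3), its initial value is then at most $4\omega_Ka/\sigma\le8F(2^K)\omega_K$.

Off $\mathcal E$, the identity $v'=(a^2/b)(1-v/\sigma^2)^2$ gives $d\langle X\rangle\ge a^2d(t)\,dt/(4b)$ on $[0,1]$. Let $\gamma'$ be the third term of $\gamma$. If $\gamma'=0$, the first term of $\gamma$ already bounds $\Gamma$. Otherwise put $h_n=a\omega_n/\gamma'$.

Fix $n$ with $2^n>b$, and consider the times at which $\lceil\log_2d(t)\rceil=n$. When $X\ge h_n$, we have $\omega_n\le\gamma'X/a$. Since $d(t)>2^{n-1}$, the times with $X<h_n$ have total length at most $8b2^{-n}a^{-2}L^{h_n}(1)$. Hence, off $\mathcal E$,
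$$\Gamma\le\max_{2^n\le b}\omega_n+\frac{\gamma'}a\int_0^1X\,dt+\sum_{2^n>b}8b2^{-n}a^{-2}\omega_nL^{h_n}(1).$$
The integral $\int_0^1X\,dt$ is the terminal value of the nonnegative martingale $a+\int_0^t(1-u)\,dX(u)$. So the last two terms are terminal values of nonnegative martingales with initial values at most $\gamma'$ and $16\gamma'$. Adding the martingale used on $\mathcal E$ proves (15).

*Step 3: random supply.* The policy may correlate $Q$ with the degrees, so we need a bound that holds for all $\omega$ at once. Let $\mathcal O$ consist of the $2^K$ vectors with $\omega_K=1$ and $\omega_{n+1}/\omega_n\in\{1,2\}$.

For $\omega\in\mathcal O$ we have $\Gamma_i\in[0,1]$, so $2^{\Gamma_i}\le1+M_i(1)$. By orthogonality, $\prod_i(1+M_i)$ is a nonnegative local martingale. Thus
$$\mathbb E\,2^{\sum_i\Gamma_i(\omega)}\le\prod_i(1+17\gamma_i(\omega))\le2^{25\sum_i\gamma_i(\omega)}.$$
Let $\Xi$ be the positive part of $\max_{\omega\in\mathcal O}\sum_i(\Gamma_i(\omega)-25\gamma_i(\omega))$. A union bound gives $\mathbb P(\Xi>K+y)\le2^{-y}$, so $\|\Xi\|_2\lesssim K$.

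If $Q_K>0$, rounding each $Q_n/Q_K$ up to a power of two gives a member of $\mathcal O$. Both $\Gamma_i$ and $\gamma_i$ are monotone and positively homogeneous. So, almost surely,
$$\sum_i\Gamma_i(Q)\le50\sum_i\gamma_i(Q)+Q_K\Xi .$$
The maximum in $\gamma_i(Q)$ is attained at a deterministic index, so Jensen's inequality gives $\mathbb E\gamma_i(Q)\le\gamma_i(\bar Q)$. Also $\bar Q_K\lesssim A$ by (13). Therefore
$$\mathbb E\sum_i\Gamma_i(Q)\lesssim\sum_i\gamma_i(\bar Q)+KA. \tag{16}$$

*Step 4: evaluating $\gamma_i(\bar Q)$.* By (13) and (2), for every $n$,
$$F_i(2^n)\bar Q_n\lesssim F_i(2^n)a(P_n)+\sum_{l>n}f_{il}2^{-(l-n)/6}\lesssim u_i .$$
By (3), $F_i(2^n)\ge1/2$ when $2^n\le b_i$. So the first two terms of $\gamma_i(\bar Q)$ are $\lesssim u_i$, and also $\sum_{2^l\le b_i}w_l\le2u_i$.

When $2^l>b_i$, (3) gives $\sqrt{b_i2^{-l}}\le2F_i(2^l)$. Hence, for $2^n>b_i$, (13) yields
$$\sqrt{b_i2^{-n}}\,\bar Q_n\lesssim\sqrt{b_i2^{-n}}\,u_i+\sum_lf_{il}2^{-|l-n|/6}.$$
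We have $\sum_{2^n>b_i}b_i2^{-n}\le2$. By Young's convolution inequality, the third term of $\gamma_i(\bar Q)$ is therefore $\lesssim u_i+|f_i|$. With (14) and (16), there is a universal $\kappa\ge1$ such that
$$\Pi\le\kappa\Big(\sum_i(u_i+|f_i|)+KA\Big). \tag{17}$$

*Step 5: a fixed network.* Suppose first that $\Pi<36\kappa KA$. If $\Phi^{\rm full}\ge KA$, then $\Pi\lesssim\Phi^{\rm full}$. Otherwise Lemma 2 and (7) give $\Pi\le2\overline W\le2\sqrt{K+2}\,\Phi^{\rm full}$. Since $\epsilon\le(K+1)^{-1/2}$, the fully connected network has $\Phi\gtrsim\epsilon\Pi$ in both cases.

Now suppose $\Pi\ge36\kappa KA$. Keep $k$ bands chosen uniformly at random, and empty the others. The new plan has $\mathbb EB=\epsilon\Pi$. Let $u_i'$ be the analogue of $u_i$ for this plan. Clearly $\mathbb Eu_i'\ge\epsilon u_i$.

We also have $\mathbb Eu_i'\ge\epsilon|f_i|/8$. To see this, put $m=\lceil1/\epsilon\rceil$, so that $\sqrt{K+1}\le m\le\min\{K+1,2/\epsilon\}$. Let $\zeta$ be the sum of the $m$ largest $f_{il}$. Every other entry is at most $\zeta/m$, so $|f_i|\le2\zeta$. The kept bands include one of these $m$ indices with probability at least $1-1/e$. Given that they do, a uniformly chosen kept index among the $m$ is uniform among the $m$. Since $u_i'\ge f_{il}$ for each kept $l$,
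$$\mathbb Eu_i'\ge(1-1/e)\,\zeta/m\ge\epsilon|f_i|/8 .$$

Excluding $i$ from its own term of $U$ costs at most $\epsilon a_i$ in expectation. By (17),
$$\mathbb EU\ge\frac\epsilon9\sum_i(u_i+|f_i|)-\epsilon A\ge\epsilon\Big(\frac{\Pi}{9\kappa}-2KA\Big)\ge\frac{\epsilon\Pi}{18\kappa}.$$
For some choice of bands, Lemma 3 with $\delta=1/(144\kappa)$ gives a $k$-tier network with $\Phi\gtrsim\epsilon\Pi$.

*Step 6: discounting.* Let $\Pi(t)$ be the expected undiscounted surplus up to time $t$. For $t\ge1$, rescale $[0,t]$ to $[0,1]$. This divides the surplus by $t$ and replaces $\tau_i$ by $t\tau_i$ in (1). Thus $F_i(s)$ becomes $F_i(ts)$.

Fix any network, and let $z'$ solve (6) for the rescaled population. By (2), $\Psi(z')/\sqrt t\le z'\le\Psi(z')$. The contraction property gives
$$\operatorname{dist}(z',z)\le\tfrac12\log t+\tfrac12\operatorname{dist}(z',z).$$
So $tz_i'\ge z_i$ and $F_i(tz_i')\le F_i(z_i)$. Rescaling therefore does not increase $\Phi$.

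Steps 1–5 and Theorem 1 now give $\Pi(t)\lesssim\max\{1,t\}\,W^{(k)}/\epsilon$ for all $t$. The welfare of the policy is $\int_0^\infty e^{-t}\Pi(t)\,dt\lesssim W^{(k)}/\epsilon$. This proves part 1.

*Part 2.* We may assume $N$ is large. Take $M=\lfloor\sqrt N\rfloor$ known agents with $a_j=j^{-1/2}$. Let the others be fragile of index 1, with a common $\sigma\ge1$.

In any fixed network, a fragile agent with $m\ge1$ known neighbors has $F_i(z_i)\lesssim m^{-1/2}$. Those neighbors have total $a$-value at most $2\sqrt m$. Thus $W^*\lesssim N+M^{3/2}\lesssim N$, uniformly in $\sigma$.

Let $n$ be the largest integer with $4^nn\le M$, so that $n\asymp\log N$. Treat each fragile agent $i$ in stages $l=0,\dots,n-1$. Stage $l$ begins with $X_i=2^la_i$. During this stage, link $i$ to the best $4^ln$ known agents, until $X_i$ reaches $0$ or $2^{l+1}a_i$. The flow to $i$ during the stage is at least $2^l\sqrt n$. Create no other links.

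Let $\sigma\to\infty$ with $b_i=1$ fixed, so that $v_i(s)\to a_i^2s$. For each path of $Y_i$, the duration of stage $l$, if it is reached, converges to $\theta_l/n$. Here the $\theta_l$ are independent exit times of standard Brownian motion from $(-1,1)$. Each stage ends in promotion with probability $1/2$, independently of the $\theta_l$. Put
$$\varphi=\mathbb Ee^{-\theta_0/n}=\frac1{\cosh\sqrt{2/n}}\le\frac1{1+1/n}.$$
By Fatou's lemma, the lower limit of the welfare of $i$ is at least
$$\sum_{l=0}^{n-1}2^{-l}\cdot2^l\sqrt n\cdot\varphi^l(1-\varphi)=\sqrt n\,(1-\varphi^n)\ge\sqrt n/2 .$$
So for a large finite $\sigma$, we have $W^{\rm ad}\gtrsim N\sqrt{\log N}\gtrsim\sqrt{\log N}\;W^*$. ∎
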